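\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{times}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\begin{center}
{\LARGE A short proof of the learning rates for\\[2mm] classification with Gaussian kernels}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center} {\bf Abstract} \end{center}

Lin, Zeng and Chang showed that the support vector machine (SVM) with Gaussian kernel attains the misclassification rate $m^{-r/(2r+d)+\nu}$ for every $\nu>0$, when the regression function is $r$-smooth and the loss is the hinge loss or a twice smooth classifying loss. Here $m$ is the sample size and $d$ the dimension. We give a short, self-contained proof. Its probabilistic part is Markov's inequality and a union bound, applied directly to functions with large misclassification error. Its analytic part uses only the power series of the kernel. The same argument gives their faster rates under Tsybakov noise, and it replaces $m^\nu$ by a power of $\log m$ throughout.

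\section{Introduction}

A support vector machine (SVM) classifies by the sign of a function that minimizes a penalized convex loss over a reproducing kernel Hilbert space (RKHS). For the Gaussian kernel, the speed at which its misclassification error approaches the Bayes error has been studied in \citep{Steinwart2007,Xiang2009,Hamm2021}, among other works. The main theorem of \citet{Lin2017} gives the rate $m^{-r/(2r+d)+\nu}$ for an $r$-smooth regression function and a large family of losses. Its proof develops two oracle inequalities for the convex risk. It also draws on earlier papers for concentration, variance, comparison, approximation and covering number estimates.

Our first aim is to prove that theorem without these tools. We show that a fixed function with large misclassification error is exponentially unlikely to fit the sample nearly as well as a good approximant of the regression function. This is a calculation with one observation and two labels. A union bound then excludes all such functions at once, and the convex risk of the SVM is never estimated. Two facts about the kernel remain to be supplied, and both come from its power series. The approximant is a Gaussian average of Taylor polynomials, and the union bound runs over rounded series coefficients.

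Our second aim is to show that the shorter argument loses nothing. It has one free threshold, and a different value of it yields the two theorems of \citet{Lin2017} on Tsybakov noise. In all three theorems the parameters of the algorithm are unchanged and the factor $m^\nu$ becomes logarithmic.

Section \ref{Sec.setting} fixes the setting and Section \ref{Sec.main} states the results. Section \ref{Sec.related} discusses earlier proofs and the origin of the ideas used. Sections \ref{Sec.oracle} and \ref{Sec.proofs} contain the complete argument.

\section{SVM with Gaussian Kernel and Convex Loss}\label{Sec.setting}

Let $X=[0,1]^d$, and let $D=\{(x_i,y_i)\}_{i=1}^m$ be an independent sample from a distribution $\rho$ on $X\times\{-1,1\}$ with marginal $\rho_X$. Write
$$
\eta(x)=\mathbf P[y=1|x],\qquad a(x)=|2\eta(x)-1|,\qquad f_c=\mathrm{sign}(2\eta-1),
$$
with $\mathrm{sign}(0)=1$. The misclassification error of a classifier $\mathcal C$ is $\mathcal R(\mathcal C)=\mathbf P[\mathcal C(x)\ne y]$. Disagreeing with the Bayes rule $f_c$ at $x$ raises the conditional error by $a(x)$, so
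\begin{equation}\label{excess}
\Delta(f):=\mathcal R(\mathrm{sign}(f))-\mathcal R(f_c)=\int_{\{\mathrm{sign}(f)\neq f_c\}}a\,d\rho_X\le 1 .
\end{equation}
The loss $\phi$ is always either the hinge loss $\max\{1-u,0\}$ or a loss of the following kind.

\begin{definition}\label{Def.loss}
A twice smooth classifying loss is a differentiable convex function $\phi:\mathbf R\to[0,\infty)$ with $\phi'(0)<0$ and smallest zero $1$, such that $\phi'$ is $L$-Lipschitz for some $L>0$ and, for some $\mu>0$,
\begin{equation}\label{convexity}
\frac{\phi(u)+\phi(v)}2-\phi\Big(\frac{u+v}2\Big)\ge\mu(u-v)^2,\qquad u,v\in[-1,1].
\end{equation}
\end{definition}

\citet{Lin2017} impose (\ref{convexity}) on all of $\mathbf R$. We need it only on $[-1,1]$, and in this form it holds for the truncated quadratic loss $\max\{1-u,0\}^2$ as well as for the quadratic loss $(1-u)^2$.

Let $\bar u=\max\{-1,\min\{1,u\}\}$ denote clipping, which acts pointwise on functions and preserves signs. Each of our losses is nonincreasing on $(-\infty,1]$ and vanishes at $1$. Hence
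\begin{equation}\label{clip}
\phi(y\bar u)\le\phi(yu),\qquad u\in\mathbf R,\ y=\pm1 .
\end{equation}
A regression function $f_\rho=f_\rho^\phi$ is any function such that, for $\rho_X$-almost every $x$, the value $f_\rho(x)$ minimizes
$$
Q_x(u)=\eta(x)\phi(u)+(1-\eta(x))\phi(-u),\qquad u\in\mathbf R .
$$
It need not be unique, and it need not take values in $[-1,1]$.

Let $|\cdot|$ be the Euclidean norm and $\|\cdot\|_\infty$ the supremum norm on $X$. Let $\mathcal H_\sigma$, with inner product $\langle\cdot,\cdot\rangle_\sigma$ and norm $\|\cdot\|_\sigma$, be the RKHS on $X$ of the kernel $G_\sigma(x-x')=\exp(-|x-x'|^2/\sigma^2)$. The SVM is
\begin{equation}\label{svm}
f_{D,\sigma,\lambda}=\arg\min_{f\in\mathcal H_\sigma}\Big\{\frac1m\sum_{i=1}^m\phi(y_if(x_i))+\lambda\|f\|_\sigma^2\Big\}.
\end{equation}

\section{Main Results}\label{Sec.main}

The first theorem assumes only smoothness.

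\begin{assumption}\label{A.smooth}
Let $r=k+\beta$ with $k\in\mathbf N_0$ and $0<\beta\le1$. Some regression function $f_\rho$ is $k$ times continuously differentiable on $X$, and each of its partial derivatives of order $k$ is $\beta$-H\"older with constant $c_0$.
\end{assumption}

In this section and in Section \ref{Sec.proofs}, $C$ denotes constants that depend only on $\phi$, $d$, $r$, $c_0$ and an upper bound for $\|f_\rho\|_\infty$. For $0<\delta<1$ put
$$
\Lambda=\log^{d+1}(4m)+\log\frac1\delta .
$$

\begin{theorem}\label{T1}
Let $\phi$ be the hinge loss or a twice smooth classifying loss, and let Assumption \ref{A.smooth} hold. Take $\lambda=m^{-1}$ and $\sigma=m^{-1/(2r+d)}$. Then, with probability at least $1-\delta$,
$$
\mathcal R(\mathrm{sign}(f_{D,\sigma,\lambda}))-\mathcal R(f_c)\le C\,m^{-\frac r{2r+d}}\sqrt\Lambda .
$$
\end{theorem}

For every $\nu>0$ there is a constant $C_{\nu,d}$ with
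\begin{equation}\label{Lambda}
1\le\Lambda\le C_{\nu,d}\,m^\nu\log\frac4\delta .
\end{equation}
So Theorem \ref{T1} contains the bound of order $m^{-r/(2r+d)+\nu}\log(4/\delta)$ in \citep[Theorem 1]{Lin2017}. It also gives a bound in expectation.

\begin{corollary}\label{C1}
In the setting of Theorem \ref{T1},
$$
\mathbf E\,\Delta(f_{D,\sigma,\lambda})\le C\,m^{-\frac r{2r+d}}\log^{\frac{d+1}2}(4m).
$$
\end{corollary}

For the quadratic and truncated quadratic losses one may take $f_\rho=2\eta-1$. The bound is then uniform over the smoothness class, and its exponent is minimax optimal \citep{Yang1999}. Faster rates hold under the noise condition of \citet{Tsybakov2004}. Write
$$
\omega(\tau)=\rho_X(\{x:a(x)\le\tau\}).
$$

\begin{assumption}\label{A.noise}
For some $0\le q\le\infty$ and $\hat c_q>0$, we have $\omega(\tau)\le(\tau/\hat c_q)^q$ for all $\tau>0$.
\end{assumption}

Set $\theta=(q+1)/(q+2)$, with $\theta=1$ if $q=\infty$. The constant $\hat C$ below depends on the same quantities as $C$ and on $\hat c_q$.

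\begin{theorem}\label{T2}
Let $\phi$ be a twice smooth classifying loss, and let Assumptions \ref{A.smooth} and \ref{A.noise} hold. Take $\lambda=m^{-1}$ and $\sigma=m^{-1/(2r+d)}$. Then, with probability at least $1-\delta$,
$$
\Delta(f_{D,\sigma,\lambda})\le\hat C\,m^{-\frac{2r\theta}{2r+d}}\Lambda^\theta .
$$
\end{theorem}

\begin{theorem}\label{T3}
Let $\phi$ be the hinge loss, and let Assumptions \ref{A.smooth} and \ref{A.noise} hold. Take $\lambda=m^{-1}$ and $\sigma=m^{-\theta/(r+\theta d)}$. Then, with probability at least $1-\delta$,
$$
\Delta(f_{D,\sigma,\lambda})\le\hat C\,m^{-\frac{r\theta}{r+\theta d}}\Lambda^\theta .
$$
\end{theorem}

Since $\frac\theta{r+\theta d}=\frac{q+1}{(q+2)r+(q+1)d}$, these two theorems and (\ref{Lambda}) imply Theorems 2 and 3 of \citep{Lin2017}.

\section{Related Work and Discussion}\label{Sec.related}

The earlier proofs known to us first bound the excess convex risk, and then convert that bound by a comparison inequality \citep{Zhang2004,Chen2004,Bartlett2006}. Table \ref{Tab} lists what this requires in \citep{Lin2017} and what takes its place here.

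\begin{table}[ht]
\caption{Ingredients of the proofs of Theorems \ref{T1}--\ref{T3}}\label{Tab}
\begin{center}\small
\begin{tabular}{p{2.3cm}p{5.8cm}p{4.1cm}}
\hline
 & \citet{Lin2017} & This paper\\ \hline
Sampling & Error decomposition; then, for each type of loss, Bernstein's inequality, a uniform ratio inequality and an implicit equation & Markov's inequality and a union bound, used once (Theorem \ref{T.oracle})\\[1mm]
Loss & Two variance bounds and three comparison inequalities, all quoted & One calculation at a fixed point $x$ (Proposition \ref{P.one})\\[1mm]
Approximation & Extension to $\mathbf R^d$, a signed sum of Gaussians of several widths, two quoted lemmas & One Gaussian average of Taylor polynomials (Lemma \ref{L.approx})\\[1mm]
Capacity & A quoted covering bound with an exponent to be tuned & Rounding of coefficients (Lemma \ref{L.count})\\ \hline
\end{tabular}
\end{center}
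\end{table}

Another route, suggested in \citep{Lin2017}, goes through the general oracle inequality of \citet[Theorem 7.23]{Steinwart2008}. That result rests on Talagrand's inequality, peeling and entropy bounds for Rademacher averages. For the quadratic loss, this machinery was used by \citet{Eberts2013} and by \citet{Hamm2021}. The regression bound of the latter already yields the logarithmic power of Theorem \ref{T1} for that loss. The recent analysis of the logistic loss on manifolds by \citet{Lei2026} likewise combines signed sums of Gaussians, a localized oracle inequality and a comparison inequality.

Several ideas below are borrowed. Excluding bad hypotheses by an exponential moment and a union bound is classical. \citet{Mehta2014} and \citet{vanErven2015} develop it for empirical risk minimization, where it controls the risk of the loss being minimized. Proposition \ref{P.one} uses, at a single point, the elementary facts that underlie the variance and comparison inequalities of \citet{Bartlett2006} and \citet{Steinwart2007}, including the usual split at a noise threshold. Clipping is standard \citep{Chen2004}.

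The basis in Section \ref{Sec.proofs} is due to \citet{Steinwart2006}. The estimates in Lemmas \ref{L.approx} and \ref{L.count} are known: see \citep[Lemmas 4.3 and 4.5]{Vaart2009}, where they are proved by Whitney extension, Fourier analysis and Cauchy's formula. Our proof of Lemma \ref{L.count} uses the small cubes of that paper and the basis truncation of \citet{Kuhn2011}, a combination also found in \citep{Steinwart2021}. Blending local Taylor polynomials goes back to \citet{Whitney1934}, and related quasi-interpolants appear in \citep{Lanzara2008}.

What this paper adds is the organization of the proof around two steps. Proposition \ref{P.one} places the misclassification error directly in an exponential moment taken against the approximant, so that a single tail bound serves every loss and noise exponent. The proof of Lemma \ref{L.approx} reaches every order of smoothness with one positive Gaussian weight and no extension of $f_\rho$. This also avoids a difficulty in \citep{Lin2017}: the even reflection used there turns $x$ into $|x|$, so it does not preserve smoothness of order $r>1$.

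Finally, if $f_\rho$ is infinitely smooth and $q=\infty$, then Theorems \ref{T2} and \ref{T3} with a large finite $r$ give the rate $m^{-1+\nu}$ for any prescribed $\nu>0$. Corollary 3 of \citep{Lin2017} states this rate for the fixed width $\sigma=1$, by letting $r\to\infty$. The constants depend on $r$, and we make no claim about that limiting case.

\section{An Oracle Inequality for the Misclassification Error}\label{Sec.oracle}

Let $\kappa=1$ for the hinge loss and $\kappa=2$ for a twice smooth classifying loss. Fix any $f_0\in\mathcal H_\sigma$, put $b=\|f_0-f_\rho\|_\infty$, and let $B\ge1$ bound both $\|f_0\|_\infty$ and $\|f_\rho\|_\infty$. Let $M\ge1$ be a Lipschitz constant of $\phi$ on $[-B,B]$, with $M=1$ for the hinge loss. In this section the positive constants $c$ and $C$ depend only on $\phi$ and $B$.

When $\lambda=m^{-1}$, comparison with $f=0$ in (\ref{svm}) shows that $f_{D,\sigma,\lambda}$ lies in
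$$
\mathcal B=\{f\in\mathcal H_\sigma:\|f\|_\sigma^2\le m\phi(0)\}.
$$

\begin{theorem}\label{T.oracle}
Let $\lambda=m^{-1}$ and $0<\tau\le1$. Suppose that $\mathcal B$ can be divided into $N$ classes of diameter at most $1/m$ in $\|\cdot\|_\infty$. Then, with probability at least $1-\delta$,
$$
\Delta(f_{D,\sigma,\lambda})\le C\Big[\tau\omega(\tau)+\tau^{1-\kappa}b^\kappa+\frac{1+\|f_0\|_\sigma^2+\log(N/\delta)}{m\tau}\Big].
$$
\end{theorem}

The theorem follows from an estimate for one observation. For measurable $f:X\to\mathbf R$, let
$$
\xi_f(x,y)=\phi(yf_0(x))-\phi(y\bar f(x)).
$$

\begin{proposition}\label{P.one}
For each $0<\tau\le1$ there is $0<t\le1$ such that, for every $f$,
$$
\mathbf E\,e^{t\xi_f}\le1-c\tau\Delta(f)+C\big[\tau^2\omega(\tau)+\tau^{2-\kappa}b^\kappa\big].
$$
\end{proposition}

{\bf Proof.} Fix $x$ such that $f_\rho(x)$ minimizes $Q=Q_x$, and write
$$
a=a(x),\qquad u=\bar f(x),\qquad v=\bar f_\rho(x),\qquad s=|u-v|\le2 .
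$$
By (\ref{clip}), $v$ also minimizes $Q$ over $\mathbf R$, and $\phi(yv)=\phi(yf_\rho(x))$ for each label $y$ of positive conditional probability. For such $y$,
$$
\xi_f=[\phi(yf_0(x))-\phi(yf_\rho(x))]-[\phi(yu)-\phi(yv)],
$$
so $\xi_f^2\le2M^2(b^2+s^2)$. Also $|\xi_f|\le2MB$. For $0<t\le1/(2MB)$, the inequality $e^z\le1+z+z^2$ on $[-1,1]$ therefore gives
\begin{equation}\label{IJ}
\mathbf E[e^{t\xi_f}|x]\le1+tI-tJ,
\end{equation}
where
$$
I=Q(f_0(x))-Q(f_\rho(x))+2tM^2b^2,\qquad J=Q(u)-Q(v)-2tM^2s^2 .
$$
Let $\chi=1$ if $a>\tau$ and $\mathrm{sign}(u)\ne f_c(x)$, and let $\chi=0$ otherwise. The function $Q$ is convex with $Q'(0)=(2\eta(x)-1)\phi'(0)$, so its minimizer $v$ has the sign $f_c(x)$ when $a>0$. Consequently $s\ge|v|\chi$.

{\it Twice smooth loss.} Take $t=\min\{1/(2MB),\mu/(2M^2)\}$. Since $Q'$ is $L$-Lipschitz and vanishes at $f_\rho(x)$ and at $v$,
$$
I\le(L+\mu)b^2,\qquad L|v|\ge|Q'(0)|=a|\phi'(0)| .
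$$
The function $Q$ inherits (\ref{convexity}), and $Q(\frac{u+v}2)\ge Q(v)$. Hence $Q(u)-Q(v)\ge2\mu s^2$, and
$$
J\ge\mu s^2\ge\mu v^2\chi\ge ca^2\chi\ge c\tau a\chi .
$$

{\it Hinge loss.} Take $t=\tau/(8B)$. As $b\le2B$, we have $I\le b+2tb^2\le2b$. On $[-1,1]$ we have $Q(z)=1-(2\eta(x)-1)z$. Thus $v=f_c(x)$ unless $a=0$, and in either case $Q(u)-Q(v)=as$. Therefore
$$
J=s(a-2ts)\ge s(a-\tau/2).
$$
This is at least $a\chi/2$ if $a>\tau$, and at least $-\tau$ if $a\le\tau$.

For both types of loss, (\ref{IJ}) now reads
$$
\mathbf E[e^{t\xi_f}|x]\le1+C\tau^{2-\kappa}b^\kappa-c\tau a\chi+\tau^2\mathbf 1_{\{a\le\tau\}} .
$$
Integrate over $x$, and note that $\int a\chi\,d\rho_X\ge\Delta(f)-\tau\omega(\tau)$ by (\ref{excess}). \hfill$\Box$

\medskip
{\bf Proof of Theorem \ref{T.oracle}.} Let $\varepsilon>0$, and call $f$ bad if $\Delta(f)>\varepsilon$. From each class that contains a bad function choose one bad representative. This choice does not depend on the sample.

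Suppose that $f=f_{D,\sigma,\lambda}$ is bad, and let $g$ represent its class. Using in turn $\|\bar g-\bar f\|_\infty\le1/m$, (\ref{clip}) and (\ref{svm}), we get
$$
\sum_{i=1}^m\phi(y_i\bar g(x_i))\le M+\sum_{i=1}^m\phi(y_if(x_i))\le M+\|f_0\|_\sigma^2+\sum_{i=1}^m\phi(y_if_0(x_i)).
$$
That is, $\sum_i\xi_g(x_i,y_i)\ge-M-\|f_0\|_\sigma^2$. For a fixed $g$, and with $t\le1$ from Proposition \ref{P.one}, Markov's inequality bounds the probability of this event by $e^{M+\|f_0\|_\sigma^2}(\mathbf E\,e^{t\xi_g})^m$. There are at most $N$ representatives and all of them are bad. Proposition \ref{P.one} and $1+z\le e^z$ thus give
$$
\mathbf P[\Delta(f_{D,\sigma,\lambda})>\varepsilon]\le N\exp\Big\{M+\|f_0\|_\sigma^2-cm\tau\varepsilon+Cm\big[\tau^2\omega(\tau)+\tau^{2-\kappa}b^\kappa\big]\Big\}.
$$
Choose $\varepsilon$ so that the right side equals $\delta$. \hfill$\Box$

\section{Proofs of the Main Results}\label{Sec.proofs}

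It remains to choose $f_0$ and to bound $N$. For $\alpha\in\mathbf N_0^d$ write $|\alpha|=\sum_j\alpha_j$ and $\gamma_\alpha=(2^{|\alpha|}/\alpha!)^{1/2}$. For a center $z\in\mathbf R^d$ put
$$
e_{\alpha,z}(x)=\gamma_\alpha\Big(\frac{x-z}\sigma\Big)^\alpha G_\sigma(x-z),\qquad x\in X .
$$
For each $z$, these functions form an orthonormal basis of $\mathcal H_\sigma$. Indeed, expanding the last factor of $e^{-|p-p'|^2}=e^{-|p|^2}e^{-|p'|^2}e^{2p\cdot p'}$ gives
$$
G_\sigma(x-x')=\sum_\alpha e_{\alpha,z}(x)e_{\alpha,z}(x').
$$
By the feature map description of an RKHS \citep[Theorem 4.21]{Steinwart2008}, $\mathcal H_\sigma$ then consists of the sums $\sum_\alpha c_\alpha e_{\alpha,z}$ with $(c_\alpha)\in\ell^2$, normed by the least $\ell^2$ norm of a representing sequence. That sequence is unique, because an everywhere convergent power series is determined by its values on a cube.

\begin{lemma}\label{L.approx}
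Under Assumption \ref{A.smooth}, for each $0<\sigma\le1$ there is $f_0\in\mathcal H_\sigma$ with
$$
\|f_0-f_\rho\|_\infty\le C\sigma^r,\qquad\|f_0\|_\sigma^2\le C\sigma^{-d}.
$$
\end{lemma}

{\bf Proof.} For $z\in\Omega=[-1,2]^d$, let $z'$ be the point of $X$ nearest to $z$, and let $P_z$ be the Taylor polynomial of degree $k$ of $f_\rho$ at $z'$. For $x\in X$ we have $|x-z'|\le|x-z|$, so Taylor's formula gives
\begin{equation}\label{taylor}
|P_z(x)-f_\rho(x)|\le C|x-z|^r .
\end{equation}
Define
$$
g_z(x)=G_\sigma(x-z)P_z(x),\qquad f_0(x)=(\pi\sigma^2)^{-d/2}\int_\Omega g_z(x)\,dz .
$$
For $z\notin\Omega$ we have $|x-z|\ge1$, so (\ref{taylor}) also holds there if we set $P_z=0$. The weight $(\pi\sigma^2)^{-d/2}G_\sigma$ has integral $1$, and hence
$$
|f_0(x)-f_\rho(x)|\le C\sigma^{-d}\int_{\mathbf R^d}G_\sigma(x-z)|x-z|^r\,dz\le C\sigma^r .
$$

We turn to the norm. By (\ref{taylor}), the polynomials $P_z$ are bounded by $C$ on $X$. Their degree is at most $k$ and $\Omega$ is bounded, so by equivalence of norms their coefficients in powers of $x-z$ are also bounded by $C$. Since $\sigma\le1$, it follows that
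$$
g_z=\sum_{|\alpha|\le k}c_\alpha(z)e_{\alpha,z},\qquad|c_\alpha(z)|\le C,
$$
with $c_\alpha$ continuous on $\Omega$. For a second center $w$, put $p=(x-w)/\sigma$ and $h=(w-z)/\sigma$. Then
$$
e_{\alpha,z}(x)=\gamma_\alpha e^{-|h|^2}\big[(p+h)^\alpha e^{-2p\cdot h}\big]e^{-|p|^2}.
$$
Reading off the coefficient of $p^{\alpha'}$ in the bracket shows that $\langle e_{\alpha,z},e_{\alpha',w}\rangle_\sigma$ equals $e^{-|h|^2}$ times a polynomial in $h$ that depends only on $\alpha$ and $\alpha'$. So $\langle g_z,g_w\rangle_\sigma$ is continuous on $\Omega\times\Omega$ and bounded by $Ce^{-|z-w|^2/(2\sigma^2)}$. In particular, $z\mapsto g_z$ is continuous into $\mathcal H_\sigma$. Thus $f_0\in\mathcal H_\sigma$, and
$$
\|f_0\|_\sigma^2=(\pi\sigma^2)^{-d}\int_\Omega\int_\Omega\langle g_z,g_w\rangle_\sigma\,dz\,dw\le C\sigma^{-2d}\sigma^d ,
$$
as required. \hfill$\Box$

\begin{lemma}\label{L.count}
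For $0<\sigma\le1$, the ball $\mathcal B$ can be divided into $N$ classes of diameter at most $1/m$ in $\|\cdot\|_\infty$, with $\log N\le C\sigma^{-d}\log^{d+1}(4m)$.
\end{lemma}

{\bf Proof.} Let $R=\sqrt{m\phi(0)}$ and let $n\ge1$ be an integer. Cut $X$ into $\lceil2/\sigma\rceil^d$ equal cubes. On the cube with center $z$, each coordinate of $(x-z)/\sigma$ is at most $1/4$ in absolute value, so $|e_{\alpha,z}|\le2^{-|\alpha|}$ there.

Classify the functions $f\in\mathcal B$ by the integers
$$
\big\lfloor2^n\langle f,e_{\alpha,z}\rangle_\sigma/R\big\rfloor\in[-2^n,2^n],
$$
where $z$ runs over the centers and $\alpha$ over $\{0,\dots,n-1\}^d$. The number of classes satisfies $\log N\le\lceil2/\sigma\rceil^dn^d\log(2^{n+1}+1)$. If $f$ and $g$ are in the same class, expanding $f-g$ about the center of a cube gives, on that cube,
$$
|f-g|\le2^{-n}R\sum_\alpha2^{-|\alpha|}+2R\sum_{\max_j\alpha_j\ge n}2^{-|\alpha|}\le(2d+1)2^{d-n}R .
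$$
This is at most $1/m$ for some $n\le C\log(4m)$. \hfill$\Box$

\medskip
{\bf Proof of Theorem \ref{T1}.} Put $\varepsilon=\sigma^{-d}\Lambda/m$, and insert Lemmas \ref{L.approx} and \ref{L.count} into Theorem \ref{T.oracle}. We can take $B\le C$ there, because $\|f_0\|_\infty\le\|f_\rho\|_\infty+C$. For any fixed $\sigma,\tau\in(0,1]$ we obtain, with probability at least $1-\delta$,
\begin{equation}\label{master}
\Delta(f_{D,\sigma,\lambda})\le C\big[\tau\omega(\tau)+\tau^{1-\kappa}\sigma^{\kappa r}+\varepsilon/\tau\big].
\end{equation}
For $\sigma=m^{-1/(2r+d)}$ we have $\varepsilon=\sigma^{2r}\Lambda$, and the assertion is $\Delta(f_{D,\sigma,\lambda})\le C\sqrt\varepsilon$. This is trivial if $\varepsilon>1$. Otherwise take $\tau=\sqrt\varepsilon$. Since $\omega\le1$ and $\sigma^r\le\tau$, each term in the bracket is at most $\sqrt\varepsilon$. \hfill$\Box$

\medskip
{\bf Proof of Corollary \ref{C1}.} With $C$ from Theorem \ref{T1}, let $V=\Delta(f_{D,\sigma,\lambda})/(C\sigma^r)$. Then $\mathbf P[V^2>\log^{d+1}(4m)+s]\le e^{-s}$ for all $s>0$. Integrating in $s$ gives $(\mathbf EV)^2\le\mathbf EV^2\le\log^{d+1}(4m)+1$. \hfill$\Box$

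\medskip
{\bf Proof of Theorems \ref{T2} and \ref{T3}.} The prescribed widths satisfy $\sigma^{2r}=\sigma^{-d}/m$ in Theorem \ref{T2} and $\sigma^r=(\sigma^{-d}/m)^\theta$ in Theorem \ref{T3}. With $\varepsilon=\sigma^{-d}\Lambda/m$ as before, both assertions read $\Delta(f_{D,\sigma,\lambda})\le\hat C\varepsilon^\theta$, so we may assume $\varepsilon\le1$.

Apply (\ref{master}) with $\tau=c_*\varepsilon^{1-\theta}$, where $c_*=\min\{1,\hat c_q/2\}$. By Assumption \ref{A.noise}, the first term is at most $\varepsilon^{(1-\theta)(q+1)}=\varepsilon^\theta$ if $q<\infty$, and it vanishes if $q=\infty$. The last term equals $\varepsilon^\theta/c_*$. The middle term is $\sigma^{2r}/\tau\le\varepsilon/\tau$ in Theorem \ref{T2}, and $\sigma^r\le\varepsilon^\theta$ in Theorem \ref{T3}. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem[Bartlett et al.(2006)]{Bartlett2006}
Bartlett, P. L., Jordan, M. I., \& McAuliffe, J. D. (2006). Convexity, classification, and risk bounds. {\it J. Amer. Statist. Assoc.}, 101, 138--156.

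\bibitem[Chen et al.(2004)]{Chen2004}
Chen, D.-R., Wu, Q., Ying, Y., \& Zhou, D.-X. (2004). Support vector machine soft margin classifiers: error analysis. {\it J. Mach. Learn. Res.}, 5, 1143--1175.

\bibitem[Eberts and Steinwart(2013)]{Eberts2013}
Eberts, M., \& Steinwart, I. (2013). Optimal regression rates for SVMs using Gaussian kernels. {\it Electron. J. Stat.}, 7, 1--42.

\bibitem[Hamm and Steinwart(2021)]{Hamm2021}
Hamm, T., \& Steinwart, I. (2021). Adaptive learning rates for support vector machines working on data with low intrinsic dimension. {\it Ann. Statist.}, 49. arXiv:2003.06202.

\bibitem[K\"uhn(2011)]{Kuhn2011}
K\"uhn, T. (2011). Covering numbers of Gaussian reproducing kernel Hilbert spaces. {\it J. Complexity}, 27, 489--499.

\bibitem[Lanzara et al.(2008)]{Lanzara2008}
Lanzara, F., Maz'ya, V., \& Schmidt, G. (2008). Approximate Hermite quasi-interpolation. arXiv:0806.2546.

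\bibitem[Lei et al.(2026)]{Lei2026}
Lei, G., Shi, L., \& Yuan, X. (2026). High-order Gaussian approximation of Besov functions on manifolds. arXiv:2610.27022.

\bibitem[Lin et al.(2017)]{Lin2017}
Lin, S.-B., Zeng, J., \& Chang, X. (2017). Learning rates for classification with Gaussian kernels. arXiv:1702.08701.

\bibitem[Mehta and Williamson(2014)]{Mehta2014}
Mehta, N. A., \& Williamson, R. C. (2014). From stochastic mixability to fast rates. arXiv:1406.3781.

\bibitem[Steinwart and Christmann(2008)]{Steinwart2008}
Steinwart, I., \& Christmann, A. (2008). {\it Support Vector Machines}. Springer.

\bibitem[Steinwart and Fischer(2021)]{Steinwart2021}
Steinwart, I., \& Fischer, S. (2021). A closer look at covering number bounds for Gaussian kernels. {\it J. Complexity}, 62. arXiv:1912.11741.

\bibitem[Steinwart et al.(2006)]{Steinwart2006}
Steinwart, I., Hush, D., \& Scovel, C. (2006). An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. {\it IEEE Trans. Inform. Theory}, 52, 4635--4643.

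\bibitem[Steinwart and Scovel(2007)]{Steinwart2007}
Steinwart, I., \& Scovel, C. (2007). Fast rates for support vector machines using Gaussian kernels. {\it Ann. Statist.}, 35, 575--607.

\bibitem[Tsybakov(2004)]{Tsybakov2004}
Tsybakov, A. B. (2004). Optimal aggregation of classifiers in statistical learning. {\it Ann. Statist.}, 32, 135--166.

\bibitem[van der Vaart and van Zanten(2009)]{Vaart2009}
van der Vaart, A. W., \& van Zanten, J. H. (2009). Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth. {\it Ann. Statist.}, 37, 2655--2675.

\bibitem[van Erven et al.(2015)]{vanErven2015}
van Erven, T., Gr\"unwald, P. D., Mehta, N. A., Reid, M. D., \& Williamson, R. C. (2015). Fast rates in statistical and online learning. {\it J. Mach. Learn. Res.}, 16, 1793--1861.

\bibitem[Whitney(1934)]{Whitney1934}
Whitney, H. (1934). Analytic extensions of differentiable functions defined in closed sets. {\it Trans. Amer. Math. Soc.}, 36, 63--89.

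\bibitem[Xiang and Zhou(2009)]{Xiang2009}
Xiang, D.-H., \& Zhou, D.-X. (2009). Classification with Gaussians and convex loss. {\it J. Mach. Learn. Res.}, 10, 1447--1468.

\bibitem[Yang(1999)]{Yang1999}
Yang, Y. (1999). Minimax nonparametric classification, Part I: Rates of convergence. {\it IEEE Trans. Inform. Theory}, 45, 2271--2284.

\bibitem[Zhang(2004)]{Zhang2004}
Zhang, T. (2004). Statistical behavior and consistency of classification methods based on convex risk minimization. {\it Ann. Statist.}, 32, 56--85.

\end{thebibliography}

\end{document}
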